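# Evolvable Specifications for Private and Reliable Model Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

In model reuse, a learner asks a provider which of her unlabeled instances it can label reliably. We study whether a provider with a finite sample can keep answering such requests without exposing that sample or the data of earlier learners. We assume that labels come from a known class of VC dimension $d$, and that each learner submits a batch of instances, with errors measured against a prescribed batch size. The batches may be arbitrary and adaptively chosen. We propose RelaySpec, a specification that evolves by handing its work over to instances it has already labeled. On every batch it gives few wrong labels and refuses few of the instances that come from the provider's distribution. For fixed accuracy, privacy and number of labels, $O(d+\log T)$ examples suffice to serve $T$ learners with differential privacy for the provider. If each learner's whole batch must also be hidden from all other learners, $d^2(\log T)^{O(\log\log\log T)}$ examples suffice. In contrast, answering each learner independently requires $\Omega(\sqrt T)$ examples. The results are statistical: the algorithm is not computationally efficient.

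## 1. Introduction

Reusing existing models saves the cost of learning from scratch, but a learner must first find out where each model can be trusted. The learnware paradigm (Zhou, 2016) attaches a specification to each model for this purpose. The specification should make reuse reliable, keep the training data hidden, and evolve as the model meets new tasks.

Ding and Zhou (2020) study specifications that contain a reusability indicator. They observe that an indicator prepared from local data cannot be right on all future instances, so they let the learner rectify it by asking the provider for ground-truth values. This leaves two questions open. First, the provider has only a finite sample, so it does not know the ground truth either. Second, each answer tells the learner whether an instance resembles the training data, and enough answers may expose those data.

Known tools address these questions only in part. Without privacy, a provider who sees a whole batch can answer it reliably for any class of finite VC dimension (Goldwasser et al., 2020). Making each answer differentially private leads to a sample size growing like $\sqrt T$ for $T$ learners. Publishing one private model avoids this growth, but is impossible even for thresholds on an infinite domain (Alon et al., 2019). Private everlasting prediction (Naor et al., 2023; Stemmer, 2024) escapes both obstacles. However, it needs a steady supply of queries from the training distribution, and it promises nothing about other queries. In model reuse, most tasks may be unrelated to the provider's, or overlap with it only in part.

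We show that no assumption on the sequence of tasks is needed. In Section 2 we define the protocol, for realizable labels and tasks submitted in batches. In Section 3 we propose RelaySpec, prove that it is reliable on every task, and protect the provider with a sample size linear in $d+\log T$. In Section 4 we give lower bounds and then our main result, Theorem 5. It protects the provider and every learner at once, for every class of finite VC dimension, with a sample size almost polylogarithmic in $T$ at any fixed accuracy. All proofs are in Appendix A.

Apart from data distributions, measures have finite support. We write $\mu(g)=\sum_z\mu(z)g(z)$ and $|\mu|=\sum_z|\mu(z)|$. Inequalities between measures are pointwise, and a sub-measure is nonnegative. We use $g_+$ for $\max(g,0)$ and $\mathbb I$ for the indicator function.

## 2. Private Rectification Protocol

Let $\mathcal X$ be the input space, taken countable to avoid measurability issues, and let $\mathcal Y$ be a set of $L\ge2$ labels. Throughout, $0<\alpha,\delta\le1/2$ and $0<\varepsilon\le1$.

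**Assumption 1** *The global labeling function $f^*$ lies in a known class $\mathcal F$. The loss functions $b_f(x,y)=\mathbb I[f(x)\ne y]$, $f\in\mathcal F$, have VC dimension at most $d$, where $d\ge1$.*

For binary labels, this is the VC dimension of $\mathcal F$.

**The provider holds a sample** $S$ of $n$ examples, drawn from an unknown distribution $\mathcal D$ and labeled by $f^*$. **The learners arrive one at a time**, as in Algorithm 1.

---
**Algorithm 1** Private Rectification Protocol

1. **for** $t=1,\dots,T$ **do**
2. &emsp;A reference sample $Z_t\sim\mathcal D^N$ is drawn. The provider does not see it.
3. &emsp;Learner $t$ submits a task $U_t$, a list of at most $N$ instances.
4. &emsp;For each position of $U_t$, the provider returns a label or the refusal $\bot$.
5. **end for**
---

The reference sample only defines which instances count as coming from $\mathcal D$. A task may contain all of $Z_t$, none of it, or a selected part of it together with arbitrary points. The following requirement adapts the transductive guarantee of Goldwasser et al. (2020).

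**Reliability.** A provider is *$(\alpha,\delta)$-reliable* if, with probability at least $1-\delta$, every round satisfies:

- **(R1)** At most $\alpha N$ returned labels differ from $f^*$.
- **(R2)** The refused instances and $Z_t$ have at most $\alpha N$ elements in common, as multisets.

This must hold for every $\mathcal D$ and $f^*$, even if the tasks are chosen with knowledge of $S$, the reference samples and the entire past.

The answers give a reusability indicator for any uploaded model $f$: set $h(x)=1$ exactly when the answer equals $f(x)$. Then $f$ errs on at most $\alpha N$ instances with $h=1$. Among the instances taken from $Z_t$ that $f$ classifies correctly, at most $2\alpha N$ have $h=0$.

**Privacy.** Two distributions are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon\tilde P(E)+\delta$ for every event $E$, and conversely (Dwork et al., 2006).

- *The provider is $(\varepsilon,\delta)$-protected* if, for any two datasets differing in one example, an adversary who plays all learners has close views.
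- *The learners are $(\varepsilon,\delta)$-protected* if the following holds for every $S$. An adversary plays all learners, but in one round of its choice it proposes two arbitrary tasks. One of them is submitted, and the answer in that round is withheld. Its views in the two cases are close.

A learner's whole task is therefore hidden from all other learners together. The provider sees the tasks, as it sees the queries in Ding and Zhou (2020). Any leakage from a separately uploaded model is outside these guarantees.

## 3. Rectification by Evolving Specifications

RelaySpec keeps measures $R_0,\dots,R_\ell$ on $\mathcal X\times\mathcal Y$, called *pools*. The pool $R_0$ is the provider's sample. Each higher pool $R_{i+1}$ consists of instances from earlier tasks, with the labels they received, and stands in for a part of $R_i$.

Level $i$ labels a block of a new task only if the block resembles a part of $R_i$ that $R_{i+1}$ has not yet taken over. After many such blocks, their average is added to $R_{i+1}$. Since $R_i$ has bounded mass, each level below the top labels only a bounded number of blocks, whatever the learners submit. The difficulty is that the stand-ins come from an adversary, and they must later serve tasks that cut across them in new ways.

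**Measuring resemblance.** Define classes of $[0,1]$-valued tests by
$$\mathcal H_0=\{1\}\cup\{b_f:f\in\mathcal F\},\qquad \mathcal H_{j+1}=\{g_+:g\in\operatorname{conv}(\mathcal H_j\cup-\mathcal H_j)\}.$$
They increase with $j$. Put $\|\mu\|_j=\sup_{g\in\mathcal H_j}|\mu(g)|$. If two measures are close at depth $j+1$, then each part of one is close to a part of the other at depth $j$ (Lemma 7). This is what allows a stand-in to be divided later. Level $i$ uses
$$\Delta_i(\mu,R)=\min_{0\le Q\le R}\|\mu-Q\|_{2(\ell-i)}.$$

**Parameters.** Given an integer $\ell\ge0$, set
$$q=\left\lceil\frac{2(\ell+1)}{\alpha}\right\rceil,\qquad \eta_i=\frac{\alpha}{2q}(7q)^{i-\ell-1}\quad(0\le i\le\ell+1).$$
Let $N$ be the smallest multiple of $q$ with $N\ge C\,16^\ell(d+\ln(T/\delta))/\eta_0^2$, where $C$ is a large absolute constant. Set
$$\Gamma=N\ln(L+1)+\ln\frac{4qT}{\delta},\qquad \lambda=\frac{\Gamma}{\eta_0},\qquad W=\frac{2^{10}q\lambda\ln(2/\delta)}{\varepsilon}.$$

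A *block* $\pi$ is a set of $N/q$ positions of a task, with a label for each. We identify it with the measure giving weight $1/N$ to each of its labeled instances, so $|\pi|=1/q$. Let $k_i$ count the additions made to $R_i$, with $R_{\ell+1}=0$ and $k_{\ell+1}=0$ permanently. The scores at level $i$ are
$$s_i(\pi)=\Delta_i(R_{i+1}+\pi,R_i)-3k_{i+1}\eta_i,\qquad s_i(\mathrm{STOP})=2\eta_i.$$

---
**Algorithm 2** RelaySpec

1. **Input:** sample $S$, height $\ell$, buffer parameters $M_1,\dots,M_\ell\ge2q$.
2. Let $R_0$ be the empirical distribution of $S$. For $1\le i\le\ell$, set $R_i=0$, $k_i=0$ and let the buffer $B_i$ be empty.
3. **for** each task $U_t$ **do**
4. &emsp;**for** $i=0,\dots,\ell$ **do**
5. &emsp;&emsp;**repeat**
6. &emsp;&emsp;&emsp;Draw $o$ from STOP and the blocks on unanswered positions, with probability proportional to $\exp(-\lambda s_i(o))$.
7. &emsp;&emsp;&emsp;If $o$ is a block, answer its positions with its labels and, if $i<\ell$, append it to $B_{i+1}$.
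8. &emsp;&emsp;**until** $o=\mathrm{STOP}$.
9. &emsp;Answer $\bot$ on all remaining positions.
10. &emsp;**for** $i=1,\dots,\ell$ **do**
11. &emsp;&emsp;With probability $\big(1+\exp(\Gamma(2-\#B_i/M_i))\big)^{-1}$, *merge*: add the average of $B_i$ (zero if empty) to $R_i$, increase $k_i$ by one, and empty $B_i$.
---

**Theorem 1** *Under Assumption 1, if $n\ge N$, then RelaySpec is $(\alpha,\delta)$-reliable for every $\ell$ and all $M_1,\dots,M_\ell\ge2q$.*

One upper pool is enough to protect the provider.

**Theorem 2** *Take $\ell=1$, $M_1=2q$ and $n\ge W$. Under Assumption 1, RelaySpec is $(\alpha,\delta)$-reliable and the provider is $(\varepsilon,\delta)$-protected, even if $R_1$ is public at all times. Here $N=\alpha^{-O(1)}(d+\ln(T/\delta))$ and*
$$W=\alpha^{-O(1)}\,\frac{(d+\ln(T/\delta))\ln(L+1)\ln(2/\delta)}{\varepsilon}.$$
*With probability at least $1-\delta$, the pool $R_1$ changes only $O(1/\alpha)$ times.*

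Thus $R_1$ is a public specification that evolves a bounded number of times. It is made of the learners' instances, however, so it does not protect the learners.

## 4. Protecting All Parties

We first show the limits of providers that do not evolve, and then use more levels to protect the learners as well.

### 4.1. Cost of a Fixed Specification

Call a provider *memoryless* if it answers each task by an independent run of one randomized function of $(S,U_t)$.

**Theorem 3** *Suppose $|\mathcal F|\ge2$, $\alpha<1/4$ and $\delta\le1/10$. A memoryless provider that is $(\alpha,\delta)$-reliable and $(1,\delta)$-protected needs $n\ge\sqrt T/2$.*

The next bound applies to all providers.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $L=2$, $n\ge2$ and $\delta\le c/(n^2\ln n)$. Suppose a provider is $(1/100,\delta)$-reliable and $(0.1,\delta)$-protected. If $\mathcal X_0\subseteq\mathcal X$ satisfies $|\mathcal X_0|\le cN$ and $(N+1)^{|\mathcal X_0|}\le T$, then*
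$$n=\Omega\big(\log^*\operatorname{Ldim}(\mathcal F|_{\mathcal X_0})\big),$$
*where $\operatorname{Ldim}$ is the Littlestone dimension.*

In this privacy regime, if $\mathcal F$ has infinite Littlestone dimension, no fixed sample size supports all large $N$ and $T$. In particular, no single private release does.

### 4.2. The Multi-Level Mechanism

One learner changes an average of $M$ blocks by $O(1/M)$. Such an average can privately support about $M^2$ labeled blocks, and refusals cost almost no privacy. We can therefore roughly square the buffer parameter at each level:
$$M_i=W^2\,T^{\,2^{i-\ell-1}}\qquad(0\le i\le\ell+1).\tag{1}$$

**Theorem 5** *Let $\ell\ge0$, use the buffer parameters (1), and suppose $n\ge M_0$. Under Assumption 1, RelaySpec is $(\alpha,\delta)$-reliable, and both the provider and the learners are $(\varepsilon,\delta)$-protected. Here*
$$N=\left(\frac{\ell+2}{\alpha}\right)^{O(\ell+1)}\left(d+\ln\frac T\delta\right),$$
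$$M_0=\left(\frac{\ell+2}{\alpha}\right)^{O(\ell+1)}T^{1/2^{\ell+1}}\left(\frac{(d+\ln(T/\delta))\ln(L+1)\ln(2/\delta)}{\varepsilon}\right)^2 .$$

For $\ell=0$ the provider is memoryless, and the dependence on $T$ matches Theorem 3 up to logarithms. Each further level halves the exponent of $T$, and for fixed $\ell$ the bound is polynomial in the other parameters.

Taking $\ell=\lceil\log_2\log_2T\rceil$ makes the power of $T$ a constant. For fixed $\alpha,\varepsilon,L$ and $\delta\ge T^{-O(1)}$, it then suffices to have
$$N=d\,(\log T)^{O(\log\log\log T)},\qquad n=d^2(\log T)^{O(\log\log\log T)}.$$
Neither bound depends on the size of the domain or on the Littlestone dimension.

Finally, consider $K$ providers with different distributions and a common $f^*$. Each runs its own copy of Theorem 5 and has its own reference samples. A learner submits her task to all of them and selects providers greedily by the number of newly answered positions. This is the greedy limit of MoreBoost (Ding and Zhou, 2020).

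**Corollary 6** *With probability at least $1-K\delta$, the following holds for every task that splits into $m$ lists, each contained in some provider's reference sample. After selecting $r=\lceil m\ln(1/\alpha)\rceil$ providers, at most $(m+r+1)\alpha N$ instances are unlabeled or mislabeled. Each provider is $(\varepsilon,\delta)$-protected, and the learners are $(K\varepsilon,K\delta)$-protected.*

## 5. Related Work

Learnware specifications include reduced kernel mean embeddings (Wu et al., 2020) and reusability indicators (Ding and Zhou, 2020). The latter work assumes access to ground-truth indicators and presents rectification as a step toward evolvability. We construct the answers from finite private data. Its pointwise accuracy assumption is replaced here by the per-task guarantee of Goldwasser et al. (2020), who do not consider privacy.

Private prediction was introduced by Dwork and Feldman (2018) and Bassily et al. (2018). Nandi and Bassily (2020) answer any number of i.i.d. queries by using early queries as public data. Yan (2026) obtains polylogarithmic dependence on the number of queries, for oblivious streams over general VC classes and for adaptive streams over halfspaces. These works protect the training sample and measure accuracy on its distribution.

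The closest work is private everlasting prediction. Naor et al. (2023) protect both the sample and the queries, for i.i.d. queries and any VC class. The idea of replacing the training data by growing generations of labeled queries is theirs. Stemmer (2024) allows injected queries, provided that legitimate ones keep arriving at a prescribed rate. Theorem 5 needs no such rate, bounds the errors on injected instances too, and protects a learner's whole task. In return, it needs batches and a finite horizon, and it may refuse, whereas those predictors answer one query at a time.

Line 6 of Algorithm 2 is the exponential mechanism (McSherry and Talwar, 2007). Paying for privacy only on non-default outcomes is the principle behind the sparse vector technique and target charging (Cohen and Lyu, 2023). Lemma 10 is a version of that principle, proved here for completeness.

## 6. Conclusion

For every realizable class of finite VC dimension, an evolving specification can answer arbitrary batched tasks reliably and privately, from a sample far smaller than the number of learners. Three questions remain open. One is whether the learners can be protected with a sample size polynomial in both $\log T$ and $1/\alpha$. Another is the true dependence on $T$, since Theorem 4 gives only iterated-logarithmic growth. The third is for which classes the protocol can be run efficiently.

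## Appendix A. Proofs

### A.1. Proof of Theorem 1

The parameters satisfy
$$\eta_0+\sum_{j<i}6q\eta_j\le\eta_i\le\frac{\alpha}{2q}\qquad(0\le i\le\ell+1),\tag{2}$$
by induction from $\eta_{i+1}=7q\eta_i$. Also $\ell+1\le q/2$.

The function $\Delta_i(\mu,R)$ is convex in $\mu$ and nonincreasing in $R$. It is 1-Lipschitz in each argument with respect to $|\cdot|$. For the second argument, replace $Q\le R$ by $\min(Q,\tilde R)$. Moreover,
$$\mu(g)\le R(g)+\Delta_i(\mu,R)\qquad(g\in\mathcal H_0).\tag{3}$$

**Lemma 7** *Let $\mu,R\ge0$ and $\|\mu-R\|_{j+1}\le\eta$. For every $0\le\mu'\le\mu$ there is $0\le R'\le R$ with $\|\mu'-R'\|_j\le\eta$.*

**Proof** Let $G=\operatorname{conv}(\mathcal H_j\cup-\mathcal H_j)$. The supports are finite, so the minimax theorem gives
$$\min_{0\le R'\le R}\ \sup_{g\in G}\big(\mu'(g)-R'(g)\big)=\sup_{g\in G}\big(\mu'(g)-R(g_+)\big).$$
Since $\mu'(g)\le\mu(g_+)$ and $g_+\in\mathcal H_{j+1}$, the right side is at most $\eta$. ∎

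**Lemma 8** *(a) Let $\hat Z_t$ be the empirical distribution of $Z_t$ labeled by $f^*$. With probability at least $1-\delta/2$, we have $\|\hat Z_t-R_0\|_{2\ell+2}\le\eta_0/2$ for all $t$.*

*(b) Let $\nu$ give weight $1/N$ to each of at most $N$ labeled positions. If $0\le\nu'\le\nu$ and $|\nu'|=1/q$, then some block $\pi$ of these labeled positions has $\|\pi-\nu'\|_{2\ell+2}\le\eta_0/2$.*

**Proof** On any $m$ points, the Rademacher average $\mathbb E\sup_{g\in\mathcal H_0}|\frac1m\sum_a\sigma_ag(z_a)|$ is $O(\sqrt{d/m})$. Taking the symmetric convex hull leaves it unchanged. Taking positive parts at most doubles it (Ledoux and Talagrand, 1991, Theorem 4.12). For $m\ge N$, the Rademacher average of $\mathcal H_{2\ell+2}$ is therefore at most $\rho=O(4^\ell\sqrt{d/N})$, and $\rho\le\eta_0/16$ when $C$ is large.

(a) Apply symmetrization, McDiarmid's inequality and a union bound. With probability at least $1-\delta/2$, all $T+1$ empirical distributions are within
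$$2\rho+\sqrt{\ln(2(T+1)/\delta)/(2N)}\le\eta_0/4$$
of the true labeled distribution.

(b) Write $\nu'$ with weights $w_a/N$ on the positions, where $w_a\in[0,1]$. Keep position $a$ independently with probability $w_a$. By symmetrization, the expected distance from $\nu'$ is at most $2\rho$, so some outcome attains this bound. Since $1$ is a test, its size is within $2\rho N$ of $N/q$. Correcting the size gives a block at distance at most $4\rho$. ∎

A *draw* is an execution of Line 6 or Line 11. A draw in Line 6 is *accurate* if its score is less than the minimum available score plus $\eta_0$. A draw in Line 11 is *accurate* unless it merges with $\#B_i\le M_i$ or fails to merge with $\#B_i\ge3M_i$. A history is *regular* if all its draws are accurate.

**Lemma 9** *For arbitrary $S$ and arbitrary adaptive tasks, the run is regular with probability at least $1-\delta/2$. Along a regular history, for all $0\le i\le\ell$:*

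1. *$\Delta_i(R_{i+1},R_i)\le3k_{i+1}\eta_i$ and $k_{i+1}<2q$.*
2. *A block $\pi$ drawn at level $i$ has $\Delta_i(R_{i+1}+\pi,R_i)\le6q\eta_i$.*
3. *When level $i$ draws STOP, every available block has $s_i(\pi)>\eta_i$.*
4. *If $i<\ell$, level $i$ draws at most $8qM_{i+1}$ blocks in total.*

**Proof** Line 6 has at most $(L+1)^N$ options. Given the past, each draw in either line is thus inaccurate with probability at most $(L+1)^Ne^{-\Gamma}=\delta/(4qT)$. There are at most $T(q+2\ell+1)\le2qT$ draws, which proves the first claim.

Part 3 follows by comparison with $s_i(\mathrm{STOP})=2\eta_i$. The same comparison shows that a drawn block satisfies
$$\Delta_i(R_{i+1}+\pi,R_i)\le3(k_{i+1}+1)\eta_i.\tag{4}$$
While $B_{i+1}$ fills, $R_{i+1}$ and $k_{i+1}$ are fixed and $R_i$ can only grow. So (4) still holds for every block in the buffer when it is merged. By convexity it holds for their average. This proves the first inequality of part 1, by induction over time.

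We prove $k_{i+1}<2q$ by induction on $i$. If it holds at lower levels, then (2) and (3) with $g=1$ give $|R_i|\le1+\eta_i$. Each merge adds mass $1/q$, so
$$k_{i+1}/q\le1+\eta_i+3k_{i+1}\eta_i.$$
As $\eta_i\le1/(14q^2)$, this gives $k_{i+1}<2q$. Part 2 now follows from (4).

Finally, $B_{i+1}$ never holds more than $3M_{i+1}+q\le4M_{i+1}$ blocks, and it is emptied at most $2q-1$ times. This proves part 4. ∎

We now prove Theorem 1. Assume that the run is regular and that Lemma 8(a) holds. Together these have probability at least $1-\delta$.

**Proof of (R1).** Let $b=b_{f^*}$, so $R_0(b)=0$. By (3) and Lemma 9(1), $R_i(b)\le\sum_{j<i}6q\eta_j$. By Lemma 9(2), a block drawn at level $i$ has
$$\pi(b)\le R_i(b)+6q\eta_i\le\eta_{\ell+1}.$$
A task yields at most $q$ blocks. It therefore receives at most $q\eta_{\ell+1}N\le\alpha N$ wrong labels.

**Proof of (R2).** Suppose (R2) fails in round $t$. Take the refused instances shared with $Z_t$ and label them by $f^*$. With weight $1/N$ each, they form a measure $\nu\le\hat Z_t$ with $|\nu|>\alpha$. The pools below are those in force while this task is answered.

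Put $j_i=2(\ell-i)$ and $e_i=\eta_0/2+\sum_{j<i}6q\eta_j$. By (2), $e_i+\eta_0/2\le\eta_i$. For $i=0,\dots,\ell$ we construct sub-measures $\nu_i\le\nu$ and $A_i\le R_i$ with
$$\|\nu_i-A_i\|_{j_i+1}\le e_i,\qquad |A_i|\ge\alpha-\frac{4i+1}{2q}.\tag{5}$$
For $i=0$, take $\nu_0=\nu$ and obtain $A_0$ from Lemmas 7 and 8(a). The mass bound holds because $1$ is a test.

Given (5), use Lemma 9(1) to choose a sub-measure $Q\le R_i$ with
$$\|R_{i+1}-Q\|_{j_i}\le3k_{i+1}\eta_i.$$
Take $Q=0$ if $i=\ell$. Split $A_i$ into $A'=\min(A_i,Q)$ and $A''=A_i-A'$. Then $Q+A''=\max(A_i,Q)\le R_i$.

We claim that $|A''|<3/(2q)$. Suppose not. Lemma 7 gives $\nu''\le\nu_i$ with $\|\nu''-A''\|_{j_i}\le e_i$, and hence $|\nu''|\ge1/q$. Let $\theta=1/(q|\nu''|)\le1$, and round $\theta\nu''$ to a block $\pi$ by Lemma 8(b). Comparing $R_{i+1}+\pi$ with $Q+\theta A''\le R_i$ gives
$$\Delta_i(R_{i+1}+\pi,R_i)\le3k_{i+1}\eta_i+e_i+\eta_0/2.$$
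So $s_i(\pi)\le\eta_i$. The positions of $\pi$ were never answered, so $\pi$ was available when level $i$ drew STOP. This contradicts Lemma 9(3) and proves the claim.

If $i<\ell$, apply Lemma 7 twice. Since $A'\le Q$, there is $A_{i+1}\le R_{i+1}$ with $\|A'-A_{i+1}\|_{j_i-1}\le6q\eta_i$. Since $A'\le A_i$, there is $\nu_{i+1}\le\nu_i$ with $\|\nu_{i+1}-A'\|_{j_i}\le e_i$. As $j_i-1=j_{i+1}+1$, the first part of (5) holds for $i+1$. So does the second, because
$$|A_{i+1}|\ge|A_i|-\frac3{2q}-6q\eta_i\ge|A_i|-\frac2q.$$

At $i=\ell$ we have $A''=A_\ell$. Since $\alpha q\ge2(\ell+1)$, (5) gives $|A''|\ge3/(2q)$, which contradicts the claim. ∎

### A.2. Proof of Theorem 2

**Lemma 10** *Two processes $P,\tilde P$ each generate a sequence of outcomes of bounded length. Some histories are called regular, and prefixes of regular histories are regular. Suppose that:*

1. *Under $P$, the complete history is regular with probability at least $1-\delta/2$.*
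2. *After a regular history, the laws $p,\tilde p$ of the next outcome have the same finite support, with one designated default outcome. They satisfy $|\ln(p/\tilde p)|\le\tau$, where the price $\tau$ is determined by the history and is at most $\varepsilon/(32\ln(2/\delta))$.*
3. *On every complete regular history, the sum of $\tau^2$ over the non-default outcomes is at most $\varepsilon^2/(128\ln(2/\delta))$.*

*Then $P(E)\le e^\varepsilon\tilde P(E)+\delta$ for every event $E$.*

**Proof** Let $u=2\ln(2/\delta)/\varepsilon\ge1$, so $u\tau\le1/16$. Consider one step after a regular history, with expectations under $p$. Write $X=\ln(p/\tilde p)$ and $r=\tilde p/p-1$. Let $I$ indicate a non-default outcome, and put $h=\mathbb EI$.

We have $\mathbb Er=0$ and $|r|\le2\tau$. At the default outcome $o$, therefore, $p(o)|r(o)|=|\mathbb E[rI]|\le2\tau h$. It follows that $\mathbb Er^2\le8\tau^2h$.

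Since $u|r|\le1/8$, Taylor's theorem gives $e^{uX}=(1+r)^{-u}\le1-ur+2u^2r^2$. Hence
$$\mathbb E\,e^{uX-32u^2\tau^2I}\le1+16u^2\tau^2h-(1-e^{-32u^2\tau^2})e^{-u\tau}h\le1.$$
The last step uses $1-e^{-y}\ge15y/16$ for $0\le y\le1/8$, and $e^{-u\tau}\ge15/16$.

The product of these factors, stopped when the history ceases to be regular, is a nonnegative supermartingale. By Markov's inequality and condition 1, with probability at least $1-\delta$ the history is regular and
$$\sum X\le\frac{\ln(2/\delta)}u+32u\sum\tau^2I\le\varepsilon.$$
On such histories $P\le e^\varepsilon\tilde P$. ∎

**Proof of Theorem 2** Reliability follows from Theorem 1, as $W\ge N$. The number of changes to $R_1$ is bounded by Lemma 9(1).

For privacy, fix the adversary's randomness and consider the outcomes of all draws, with STOP and "no merge" as defaults. These outcomes determine the answers, the tasks, the buffer and $R_1$. Given the same history, the runs on two neighboring samples therefore differ only in $R_0$, by at most $2/n$.

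Only the draws in Line 6 at level 0 have a nonzero price. Their scores change by at most $2/n$, so we can take $\tau=4\lambda/n$. On a regular history at most $16q^2$ of them are non-default, by Lemma 9(4). Thus the sum in Lemma 10 is at most $256q^2\lambda^2/W^2$. Conditions 2 and 3 hold by the definition of $W$, and condition 1 holds by Lemma 9. The argument is symmetric in the two samples. ∎

### A.3. Proof of Theorem 3

**Proof** Choose $f,f'\in\mathcal F$ and $x$ with $f(x)\ne f'(x)$. Let $\mathcal D$ be the point mass at $x$, and submit $N$ copies of $x$ in every round.

For neighboring samples, privacy bounds the total variation distance between the $T$ answers by $1-0.9/e<0.67$. Let $a$ be the Hellinger affinity between single answers. Independence gives $a^T\ge0.33$. So single answers have total variation distance at most
$$\sqrt{1-a^2}\le\sqrt{-2\ln a}\le1.5/\sqrt T.$$

Consider the event that more than half of the positions receive the label $f(x)$. It has probability at least $0.9$ when $f^*=f$, and at most $0.1$ when $f^*=f'$. Changing the $n$ labels one at a time gives $1.5\,n/\sqrt T\ge0.8$. ∎

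### A.4. Proof of Theorem 4

We use the following result of Alon et al. (2019). Suppose a learner with $n$ examples has error at most $1/16$ with probability at least $15/16$ on a binary class, and is $(0.1,O(1/(n^2\log n)))$-differentially private. Then $n=\Omega(\log^*\operatorname{Ldim})$.

**Proof** We build such a learner for $\mathcal F|_{\mathcal X_0}$. Give the sample to the provider and submit every multiset of size $N$ over $\mathcal X_0$, in a fixed order. Output any $f\in\mathcal F$ that disagrees with at most $N/100$ returned labels in every round, or an arbitrary function if there is none. This is private by post-processing. By (R1), $f^*$ qualifies.

For any $\mathcal D$ on $\mathcal X_0$, some submitted task $U_t$ has empirical distribution within $|\mathcal X_0|/N\le c$ of $\mathcal D$ in $\ell_1$. The empirical distribution of $Z_t$ is within expected $\ell_1$ distance $\sqrt c$ of $\mathcal D$. For small $c$, Markov's inequality shows that, with probability at least $0.99$, all but $N/100$ elements of $U_t$ lie in $Z_t$.

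By (R2), at most $2N/100$ elements are then refused. So $f$ errs on at most $4N/100$ elements of $U_t$, and its error under $\mathcal D$ is at most $0.04+c\le1/16$. The failure probability is at most $\delta+0.01\le1/16$. ∎

### A.5. Proof of Theorem 5

**Proof** We have $n\ge N$ and $M_i\ge2q$, so Theorem 1 gives reliability. The bounds on $N$ and $M_0$ follow by substitution. It remains to prove privacy. Fix the adversary's randomness.

*The two processes.* For the provider, take the outcomes of all draws, as in A.2.

For a learner, treat the challenge round as follows. Run Lines 4–9 independently on both proposed tasks, and record both results as one step of the history. The state before this round is the same in both processes, so this step has price zero. The first process stores the blocks of the first task, and the second stores those of the second. All other draws are recorded as usual. The adversary's view is the same function of the history in both processes.

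Regularity refers to the run of the first process. Condition 1 of Lemma 10 holds by Lemma 9.

*Comparing the states.* Fix a regular history. Outside the challenge round, both processes have the same tasks, available blocks and drawn blocks. They also have the same merge times and counters $k_i$. We claim that
$$|R_i-\tilde R_i|\le8/M_i\qquad(0\le i\le\ell).\tag{6}$$

For neighboring samples, only $R_0$ differs, and it differs by at most $2/n$.

For a challenged learner, at most one merge into each $R_i$ is affected. In each process, that buffer consists of $m$ common blocks and at most $q$ blocks from the challenge round. Regularity gives $m\ge M_i-q\ge M_i/2$. Every block has mass $1/q$, so each process's average is within $(q/m)(2/q)\le4/M_i$ of the average of the common blocks. This proves (6).

*Prices.* The $M_i$ are nondecreasing, so (6) changes each score at level $i$ by at most $16/M_i$. A draw in Line 6 at level $i$ can thus be given the price
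$$\tau_i=32\lambda/M_i.$$
The sizes of $B_i$ differ by at most $q$, so the log-odds of merging into $R_i$ differ by at most $\Gamma q/M_i\le\tau_i$. We give these draws the price $\tau_i$ too. Since $\tau_i\le32\lambda/W$, condition 2 holds.

*Total cost.* Level $i$ draws at most $8qM_{i+1}$ blocks. For $i<\ell$ this is Lemma 9(4). For $i=\ell$ it holds because there are at most $qT$ blocks in all. There are also fewer than $2q$ merges into $R_i$. So at most $10qM_{i+1}$ non-default outcomes are charged to level $i$.

By (1), $M_{i+1}/M_i^2=W^{-2}$. Therefore
$$\sum_{i=0}^{\ell}10qM_{i+1}\tau_i^2=\frac{10240\,q(\ell+1)\lambda^2}{W^2}\le\frac{5120\,\varepsilon^2}{2^{20}\ln^2(2/\delta)}\le\frac{\varepsilon^2}{128\ln(2/\delta)}.$$
This is condition 3. Applying Lemma 10 in both directions completes the proof. ∎

### A.6. Proof of Corollary 6

**Proof** With probability at least $1-K\delta$, all providers satisfy (R1) and (R2) in all rounds. By (R2), the providers of the $m$ lists together answer all but $m\alpha N$ positions. Call the set of positions they answer $V$.

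If $a$ positions are covered so far, one of these providers covers at least $(|V|-a)/m$ new ones. After $r$ greedy steps, the number covered is thus at least $(1-e^{-r/m})|V|\ge|V|-\alpha N$. By (R1), the selected providers return at most $r\alpha N$ wrong labels.

A provider's sample is used only by its own copy of the algorithm. For the learners, we use the fact that $K$ independent interactive $(\varepsilon,\delta)$-private mechanisms are $(K\varepsilon,K\delta)$-private under arbitrary interleaving (Lyu, 2022; Vadhan and Zhang, 2023). Here the private input is the choice between the two proposed tasks. ∎
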